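\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PL}{\mathrm{PL}}

\begin{document}
\mainmatter
\title{When Is DATELINE a Likelihood? Total Mass, Order Reversal and an Exact Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Is DATELINE a Likelihood?}
\institute{}
\maketitle

\begin{abstract}
DATELINE aggregates $k$-ary preferences by inserting a worker's uncertainty vector into every stage of the Plackett-Luce model. Its guarantees cover one stage and a known vector, which leaves two questions. Is the product of all stages a probability distribution? Does maximizing it recover the true order? We answer both for non-increasing uncertainty vectors. First, the total mass lies between $1$ and an explicit sum over cycle-weighted permutations. Both bounds are sharp, and exactly two one-parameter families of vectors give a distribution. Second, the order can be wrong even for a noiseless Plackett-Luce worker with unlimited data. On long lists with three feature values and true scores $5:4:2$, the joint fit ranks the worst class above the middle class. This can reverse $99\%$ of the pairs with unequal scores. Finally, our proof yields a normalized model with the same parameters. Its exact likelihood costs $O(k^2)$ operations, and its joint fit recovers the order.
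\end{abstract}

\section{Introduction}
The Plackett-Luce model \cite{luce,plackett} is a standard tool for aggregating $k$-ary preferences. On clean data with bounded scores and well-connected comparisons, its maximum likelihood estimator is minimax optimal up to logarithmic factors \cite{hajek}. Crowdsourced preferences are seldom clean, so robust variants have been proposed.

For example, COUPLE \cite{pan} gives each worker an uncertainty vector, which describes how far down the reported list the true winner of a stage may lie. DATELINE \cite{han} combines this device with scores computed from features. It multiplies the resulting stage probabilities and uses the product as a likelihood.

However, the analysis in \cite{han} keeps only the first stage and takes the uncertainty vector as known. Two issues are therefore open. First, each factor looks ahead to objects chosen at later stages, so the chain rule does not show that the product sums to one. The closest work on normalization is by Ragain and Ugander \cite{ragain}. They show that repeated selection and its permuted forms are normalized for every choice model, and that these are the only such label-invariant choice representations when $k$ is prime. Their factors are single choice probabilities, so their results do not cover DATELINE's mixtures over positions.

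Second, an unnormalized objective may still give a good estimator. This happens for some rank-breaking objectives and fails for others \cite{soufiani}. DATELINE contains the Plackett-Luce model, so one would expect it at least to order the objects correctly on clean, complete rankings. To our knowledge, neither issue has been studied.

In this paper, we settle both. We give sharp bounds on the total mass and determine when it equals one (Theorem~\ref{thm:mass}). We then prove that on clean data the global fit can reverse almost all comparable pairs (Theorem~\ref{thm:reversal}). Lastly, we show that the excess mass comes from drawing the true winners of different stages independently. Taking them from one latent ranking gives a tractable model with consistent estimates (Theorem~\ref{thm:repair}).

Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:pl} describes the Plackett-Luce model through records and exhibits a first deficiency of DATELINE. Section~\ref{sec:model} introduces the repaired model. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

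\begin{table}[t]
\centering
\begin{tabular}{cl}
\hline
Notation & Explanation\\ \hline
$\rho(i)$ & object in position $i$ of a ranking $\rho$ of $[k]=\{1,\dots,k\}$\\
$\lambda_x$, $p_x$ & positive score of object $x$, and $p_x=\lambda_x/\sum_{x'}\lambda_{x'}$\\
$\Lambda_i$, $r_i$ & $\Lambda_i=\sum_{t\ge i}\lambda_{\rho(t)}$ and $r_i=\lambda_{\rho(i)}/\Lambda_i$\\
$\eta$ & uncertainty vector, with $\eta_1\ge\dots\ge\eta_k\ge0$ and $\sum_t\eta_t=1$\\
$H_m$, $w_m$ & $H_m=\eta_1+\dots+\eta_m$ and $w_m=\eta_1\cdots\eta_m$\\
$W$, $Z$ & DATELINE weight of a ranking, and its total mass\\
$Q$ & probability of a ranking in the repaired model\\ \hline
\end{tabular}
\vskip 0.1in
\caption{Notation.}\label{tab}
\end{table}

\section{Setting: All stages with an unknown uncertainty vector}\label{sec:setting}
Table~\ref{tab} lists our notation. One worker ranks the same $k\ge3$ objects repeatedly. DATELINE \cite[Eqs.~(3) and (4)]{han} gives the report $\rho$ the weight
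\begin{equation}\label{eq:W}
W_{\lambda,\eta}(\rho)=\prod_{i=1}^k\ \sum_{t=i}^k\frac{\eta_{t-i+1}}{H_{k-i+1}}\,\frac{\lambda_{\rho(t)}}{\Lambda_i}.
\end{equation}
Here $\lambda_{\rho(t)}/\Lambda_i$ is the probability that $\rho(t)$ is the true winner of stage $i$, as in the first line of Eq.~(3) there. The total mass is $Z(\lambda,\eta)=\sum_\rho W_{\lambda,\eta}(\rho)$. Our setting has two conventions.
\begin{itemize}
\item The \emph{joint fit} maximizes the sample mean of $\log W_{\lambda,\eta}$ over both $\lambda$ and $\eta$. When scores are instance-dependent, $\lambda_x=\exp f_\theta(\mathbf{x}_x)$, objects with equal features share a score.
\item Uncertainty vectors are non-increasing throughout. This covers experts, amateurs and spammers. It excludes malicious workers, so a wrong order cannot come from mistaking an honest worker for a liar.
\end{itemize}

\section{Plackett-Luce model}\label{sec:pl}
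\subsection{A record perspective}
The Plackett-Luce law is $\PL_\lambda(\rho)=\prod_i r_i$. It is the case $\eta=e_1=(1,0,\dots,0)$ of \eqref{eq:W}, and we call its samples \emph{clean}. It is also the law of the order in which independent exponential clocks with rates $\lambda_x$ ring.

Position $i$ of a permutation $\sigma$ is a \emph{record} if $\sigma(i)=\min_{t\ge i}\sigma(t)$. Cutting after each record splits $\sigma$ into \emph{blocks}, as in $31\,|\,2\,|\,564$. Suppose that a true ranking $\pi$ is reported as $\rho=\pi\circ\sigma$. Then the best object remaining at stage $i$ sits at the end of the block containing $i$.

\subsection{Deficiency of DATELINE}
For a normalized model, the true parameter maximizes the expected log-likelihood. DATELINE loses this property at every length $k\ge3$.

\begin{proposition}\label{prop}
Let $\rho\sim\PL_\lambda$ with $\lambda$ non-constant. Then $(\lambda,e_1)$ is not a local maximizer of the expected value of $\log W(\rho)$.
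\end{proposition}
\begin{proof}
Along $\eta=(1-s,s,0,\dots,0)$, the derivative at $s=0$ equals $\sum_{i<k}(\E[\lambda_{\rho(i+1)}/\lambda_{\rho(i)}]-1)$. Condition on the $m$ objects remaining at stage $i$, with total score $\Lambda$. By the Cauchy-Schwarz inequality, the expected ratio is
\[
\sum_x\sum_{x'\ne x}\frac{\lambda_{x'}^2}{\Lambda(\Lambda-\lambda_x)}\ \ge\ \sum_x\frac{\Lambda-\lambda_x}{(m-1)\Lambda}=1 .
\]
The inequality is strict at the first stage. \qed
\end{proof}

\section{Plackett-Luce model with coherent uncertainty}\label{sec:model}
\subsection{Block weights}
Let $w(\sigma)$ be the product of $w_j$ over the block lengths $j$ of $\sigma$, and let $\Gamma_n$ be the sum of $w(\sigma)$ over permutations of $[n]$. Reading blocks as cycles is Foata's fundamental bijection \cite{stanley}. Hence $\Gamma_0=1$ and
\begin{equation}\label{eq:Gamma}
\Gamma_n=\sum_{\sigma}\ \prod_{\text{cycles }c\text{ of }\sigma}w_{|c|}=\sum_{j=1}^n\frac{(n-1)!}{(n-j)!}\,w_j\,\Gamma_{n-j}.
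\end{equation}
Laws of this kind are known. The law $w(\sigma)/\Gamma_k$ is record-dependent in the sense of Gnedin and Gorin \cite{gnedin}, up to reflection. It is the image of a permutation with cycle weights \cite{betz}.

\subsection{Coherent model}
Draw $\pi\sim\PL_\lambda$, independently draw $\sigma$ with probability $w(\sigma)/\Gamma_k$, and report $\rho=\pi\circ\sigma$. The report has law
\begin{equation}\label{eq:Q}
Q_{\lambda,\eta}(\rho)=\E_\pi[w(\pi^{-1}\circ\rho)]/\Gamma_k ,
\end{equation}
and $Q_{\lambda,e_1}=\PL_\lambda$. The expectation has $k!$ terms, but the records of $\pi^{-1}\circ\rho$ are independent (Lemma~\ref{lem:records}). A block $[s,t]$ contributes the probability $r_t\prod_{i=s}^{t-1}(1-r_i)=\lambda_{\rho(t)}/\Lambda_s$. Summing over the last block gives
\begin{equation}\label{eq:DP}
Q_{\lambda,\eta}(\rho)=\frac{F_k}{\Gamma_k},\qquad F_0=1,\qquad F_t=\lambda_{\rho(t)}\sum_{s=1}^t\frac{w_{t-s+1}F_{s-1}}{\Lambda_s}.
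\end{equation}
Thus $Q$ costs $O(k^2)$ arithmetic operations, like a direct evaluation of \eqref{eq:W}.

\begin{remark}
Both models attach the weight $\eta_t$ to a stage whose true winner is in the $t$-th remaining position. DATELINE multiplies the expected weights, whereas \eqref{eq:Q} takes the expected product. In $Q$, the entries of $\eta$ are weights and need not be the marginal probabilities of these positions.
\end{remark}

\section{Theoretical guarantees}\label{sec:theory}
\subsection{Prerequisites}
\begin{definition}
The \emph{cycle mass} of $\eta$ is $\bar Z(\eta)=\Gamma_k/(H_1\cdots H_k)$.
\end{definition}

\begin{definition}\label{def:three}
Fix $0<b<1/2$, $1-b<a<1$ and $0<\alpha<1/3$. In a \emph{three-class instance}, a feature splits the $k$ objects into classes $1,2,3$, each of size at least $\alpha k$. Reports are clean, with true class scores $(1,a,b)$. For fitted class scores $(1,y,z)$ with $y,z>0$, we write $\Phi(y,z,\eta)=\E\log W(\rho)$.
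\end{definition}
Fixing the first fitted score loses nothing, since $W$ is invariant under scaling.

\subsection{Total mass}
Our first result determines when DATELINE is a distribution, and how far it can be from one. It is proved in Appendix~A1.

\begin{theorem}\label{thm:mass}
\textbf{(Total mass of DATELINE)} For all $\lambda$ and $\eta$, the following hold.

(1) $1\le Z(\lambda,\eta)\le\bar Z(\eta)$, and $\sup_\lambda Z(\lambda,\eta)=\bar Z(\eta)$.

(2) $Z(\lambda,\eta)=1$ if and only if $\lambda$ is constant, or $\eta_2=\dots=\eta_k$, or $\eta_1=\dots=\eta_{k-1}$.

(3) $W_{\lambda,\eta}(\rho)\le\bar Z(\eta)\,Q_{\lambda,\eta}(\rho)$ for every $\rho$. For the two families of $\eta$ in (2), $W_{\lambda,\eta}=Q_{\lambda,\eta}$.
\end{theorem}

\begin{remark}
In the first family, each stage mixes a Plackett-Luce choice with a uniform guess, and the cycle weights are those of the Ewens distribution. In the second, only the last position is informative. Every strictly decreasing $\eta$ has excess mass for all non-constant scores. The excess can be superexponential. For $\eta=(\frac12,\frac12,0,\dots,0)$, the cycle mass is $2^{1-k}$ times the number of involutions of $[k]$. This is about $18.5$ at $k=10$ and grows as $(k!)^{1/2-o(1)}$.
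\end{remark}

\subsection{Order reversal on clean data}
Proposition~\ref{prop} leaves open the possibility that the bias preserves the order. The next result rules this out. It is proved in Appendix~A2.

\begin{theorem}\label{thm:reversal}
\textbf{(Order reversal of DATELINE)} Fix $a,b,\alpha$ as in Definition~\ref{def:three}, and fix $0<\gamma<a+b-1$. There are constants $C$ and $k_0$ such that, in every three-class instance with $k\ge k_0$, every triple with $\Phi(y,z,\eta)\ge\sup\Phi-k^{1-a}$ satisfies
\begin{equation}\label{eq:rev}
k^{\gamma}y\ \le\ z\ \le\ \frac{(\log k)^{1/b}}{k^{1-b}},\qquad \eta_1\le\frac{C}{\sqrt{\log k}} .
\end{equation}
Moreover, almost surely, for all sufficiently large numbers of independent reports, \eqref{eq:rev} holds for every triple whose sample mean of $\log W$ is within $1$ of its supremum.
\end{theorem}

\begin{remark}
Take scores $5:4:2$ and class proportions about $\alpha,\frac{1-\alpha}2,\frac{1-\alpha}2$. The fit places all of class 3 above all of class 2. Among pairs with unequal true scores, the reversed fraction tends to $(1-\alpha)/(1+3\alpha)$, which is arbitrarily close to $1$. The noiseless worker also receives $\max_t\eta_t\to0$, which \cite{han} reads as the mark of a spammer. The true law belongs to the fitted family, and the statement concerns the global optimum.
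\end{remark}

\begin{remark}
The intuition is as follows. A widely spread $\eta$ averages many future choices inside the logarithm. This turns the logarithmic score into a function of the linear score, which is improper \cite{gneiting} and rewards putting all mass on class 1. The other classes are needed only when class 1 is about to run out. By then almost all remaining objects belong to class 3, so class 2 is the one to be discarded.
\end{remark}

\subsection{Consistency of the coherent model}
Replacing $W$ by $Q$ removes the failure. The proof is given in Appendix~A3.

\begin{theorem}\label{thm:repair}
\textbf{(Consistency of the coherent model)} Draw $N$ independent reports from $Q_{\lambda^*,\eta^*}$, where $\eta^*$ is not uniform. Let $(\hat\lambda,\hat\eta)$ be any estimate whose mean log-likelihood under $Q$ is at least that of $(\lambda^*,\eta^*)$ minus $o(1)$. Almost surely, as $N\to\infty$, the following hold.

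(1) Eventually $\hat\lambda_x>\hat\lambda_{x'}$ whenever $\lambda^*_x>\lambda^*_{x'}$.

(2) If $\lambda^*$ takes at least three values and $\eta^*_1>\eta^*_{k-1}$, then $\hat p\to p^*$.

(3) If in addition the true scores are distinct, then $\hat\eta\to\eta^*$.
\end{theorem}

\begin{remark}
This covers the joint fit over any family of scores containing $\lambda^*$. In particular, on the data of Theorem~\ref{thm:reversal}, the coherent model recovers both the order and the scores.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
Among non-increasing uncertainty vectors, only two families make the multistage DATELINE weight a distribution. Its joint fit can reverse almost all comparable pairs on clean data. Taking the stage winners from one latent ranking restores normalization and consistency, and keeps the cost of evaluation quadratic. Our reversal theorem needs long lists, with a threshold that we have not made explicit, and it uses scores shared within a feature class. Whether complete clean rankings can be reversed on short lists, or with one free score per object, remains open.

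\appendix
\subsection*{A0: Required Lemmas}
The first lemma is the classical independence of records \cite{nevzorov}.

\begin{lemma}\label{lem:records}
\textbf{(Independent records)} Fix $\rho$, let $\pi\sim\PL_\lambda$, and let $\varepsilon_i$ indicate that $i$ is a record of $\pi^{-1}\circ\rho$. The $\varepsilon_i$ are independent, with means $r_i$.
\end{lemma}
\begin{proof}
We have $\varepsilon_i=1$ when the clock of $\rho(i)$ rings before those of $\rho(i+1),\dots,\rho(k)$. The minimum of the latter clocks is independent of their relative order, and that order determines $(\varepsilon_t)_{t>i}$. \qed
\end{proof}

\begin{lemma}\label{lem:corr}
\textbf{(Known correlation inequalities)}

(a) \cite{harris} Non-negative, non-decreasing functions $g_i$ of independent bits satisfy $\E\prod_ig_i\ge\prod_i\E g_i$.

(b) \cite[Theorem~1, applied to level sets]{jll} Suppose that two functions $f,g$ of a permutation do not decrease when any inverted pair is swapped. Then $\E fg\ge\E f\,\E g$ under the uniform law.

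(c) \cite{dubhashi} When balls fall independently into bins, the indicators of non-empty bins are negatively associated. In particular, a sum $R$ of such indicators satisfies $\E s^R\le e^{-(1-s)\E R}$ for $0\le s\le1$.
\end{lemma}

The next two lemmas concern a three-class instance with $k$ large. Positive constants $c,C$ may change between lines and depend only on $a,b,\alpha,\gamma$. Put
\[
M=k^{1-b},\qquad \ell=\log k .
\]
We index stages by the number $m$ of remaining objects. Let $S_m$ be the set of the last $m$ objects of the report, and let $n_j=n_j(m)$ count its members of class $j$. Their total true score is $\Lambda=n_1+an_2+bn_3\in[bm,m]$. Given $S_m$, their order is again Plackett-Luce. Define
\[
\nu_1=(m/M)^{1/b},\qquad \nu_2=k^{1-a}(m/M)^{a/b},\qquad \nu_3=m .
\]
Thus $\nu_j=k(m/k)^{v/b}$ for a class of true score $v$, and $\nu_1\le\nu_2\le\nu_3$.

\begin{lemma}\label{lem:counts}
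\textbf{(Class counts)} For $M\le m\le k$,
\[
\E n_j\le C\nu_j,\qquad \E\frac1{1+n_1}\le\frac C{\nu_1},\qquad \Pr(n_1\ge1)\ge c .
\]
For $m\ge M\ell$, call $S_m$ \emph{typical} if $c\nu_j\le n_j\le C\nu_j$ for all $j$. This event has probability $1-O(k^{-10})$.
\end{lemma}
\begin{proof}
Let $\tau^+=b^{-1}\log(2k/m)$ and $\tau^-=b^{-1}\max\{0,\log(\alpha k/(2m))\}$. The expected number of clocks exceeding $\tau^+$ is at most $m/2$. Either $\tau^-=0$, or the expected number exceeding $\tau^-$ is at least $2m$. By Chernoff's bound, outside an event of probability $2e^{-cm}$, the set $S_m$ contains all objects of the first kind and only objects of the second kind.

Then $n_j$ lies between two binomial variables whose means lie in $[c\nu_j,C\nu_j]$. A binomial variable $B$ satisfies $\E(1+B)^{-1}\le1/\E B$ and $\Pr(B=0)\le e^{-\E B}$, which gives the displayed bounds. The last claim follows from Chernoff's bound, because $\nu_j\ge\ell^2$ when $m\ge M\ell$. \qed
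\end{proof}

At stage $m$, write $\bar\eta_t=\eta_t/H_m$ and $\bar t_m=\sum_{t\le m}(t-1)\bar\eta_t$. Note that $\bar t_m$ is non-decreasing in $m$. Given $S_m$, let $q_t(x)$ be the probability that $x$ comes $t$-th within $S_m$, and let $\bar q(x)=\sum_t\bar\eta_tq_t(x)$.

\begin{lemma}\label{lem:pos}
\textbf{(Position probabilities)}

(a) Always $\bar q(x)\le1/\Lambda$. For $x$ in class 1, also $q_t(x)\le1/\Lambda$ for all $t$.

(b) If $S_m$ is typical, then $\bar q(x)\le(1-c\bar t_m/m)/\Lambda$ for all $x$, and $\bar q(x)\le(1-c)/\Lambda$ for $x$ outside class 1.
\end{lemma}
\begin{proof}
Since $\bar\eta$ is non-increasing, it is a mixture of the uniform vectors on $[j]$, $j\le m$. Hence $\bar q(x)$ is the same mixture of the numbers $P_j(x)/j$, where $P_j(x)=\sum_{t\le j}q_t(x)$. Exchanging the standard exponential variables behind two clocks shows that $P_j(x)$ is largest for an object $x_0$ of largest true score.

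Write $v_x$ for the true scores and $v=v_{x_0}$. Let $t<m$, and condition on $t-1$ first choices that avoid $x_0$ and leave total score $\Lambda'$. The probability that $x_0$ comes $(t+1)$-th, divided by the probability that it comes $t$-th, is
\[
\sum_{x\ne x_0}\frac{v_x}{\Lambda'-v_x}=1-\sum_{x\ne x_0}\frac{v_x(v-v_x)}{(\Lambda'-v)(\Lambda'-v_x)}\le1 ,
\]
where the sums run over remaining objects. So $q_t(x_0)\le q_1(x_0)\le1/\Lambda$, proving (a).

If $S_m$ is typical, then $v=1$, and at least $cm$ objects of class 3 remain during the first $cm$ choices. During these choices the ratio is at most $1-c/m$. Therefore $q_t(x_0)\le(1-c(t-1)/m)/\Lambda$ for all $t\le m$, which gives the first part of (b).

For $x$ outside class 1 and a small constant $c_1$, we have $P_j(x)/j\le a/(\Lambda-j)\le(1-c)/\Lambda$ when $j\le c_1m$. When $j>c_1m$, the bound on $q_t(x_0)$ gives $P_j(x)/j\le P_j(x_0)/j\le(1-c)/\Lambda$. \qed
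\end{proof}

\subsection*{A1: Proof of the Bounds on the Total Mass}
\paragraph{Upper Bound}
Fix $\rho$ and use the bits of Lemma~\ref{lem:records}. Let $T_i=\min\{t\ge i:\varepsilon_t=1\}$. Then $\rho(T_i)$ is the first of $\rho(i),\dots,\rho(k)$ in $\pi$, so $\Pr(T_i=t)=\lambda_{\rho(t)}/\Lambda_i$. Each $\eta_{T_i-i+1}$ is a non-decreasing function of the bits. The product of these variables over a block of length $j$ is $w_j$. Lemma~\ref{lem:corr}(a) gives
\begin{equation}\label{eq:harris}
W(\rho)\prod_mH_m=\prod_i\E\,\eta_{T_i-i+1}\le\E\prod_i\eta_{T_i-i+1}=\Gamma_kQ(\rho).
\end{equation}
Thus $W\le\bar ZQ$, and summing gives $Z\le\bar Z$. For $\lambda_x=s^x$ with $s\to0$, the ranking $\pi$ becomes deterministic. The gap in \eqref{eq:harris} then vanishes, so $Z\to\bar Z$.

\paragraph{Lower Bound}
Let $f_i(\rho)$ be $k-i+1$ times the $i$-th factor of \eqref{eq:W}, and now take $\rho$ uniformly at random. Then $Z=\E[f_1\cdots f_k]$. Label the objects in non-increasing order of score, and condition on $\rho(1),\dots,\rho(i-1)$. The conditional mean of $f_i$ is $1$, and $\Lambda_1,\dots,\Lambda_i$ are fixed.

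Swapping an inverted pair among the remaining objects moves the larger score forward. Since $\eta$ is non-increasing, this decreases none of $f_1,\dots,f_i$. Applying Lemma~\ref{lem:corr}(b) conditionally gives $\E[f_1\cdots f_i]\ge\E[f_1\cdots f_{i-1}]$. Taking $i=k,k-1,\dots,2$ yields
\[
Z\ge\E[f_1f_2]\ge\E f_1=1 .
\]

\paragraph{Equality Cases}
For a uniform permutation $\sigma$ of $[n]$, direct calculation gives
\[
\mathrm{Cov}\Big(\sum_tu_t\lambda_{\sigma(t)},\sum_tv_t\lambda_{\sigma(t)}\Big)=\frac{\sum_{s<t}(u_s-u_t)(v_s-v_t)}{n(n-1)}\sum_x(\lambda_x-\bar\lambda)^2 ,
\]
where $\bar\lambda$ is the mean score. Given $\rho(1)$, this applies to $f_1,f_2$ up to positive factors and an additive constant, with $u=(\eta_2,\dots,\eta_k)$ and $v=(\eta_1,\dots,\eta_{k-1})$. The sum over $s<t$ is at least $(\eta_2-\eta_k)(\eta_1-\eta_{k-1})$. If $\lambda$ is non-constant, the remaining scores are non-constant for some $\rho(1)$. Hence $\E[f_1f_2]>1$ outside the cases listed in (2).

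Conversely, constant $\lambda$ gives $f_i\equiv1$ and $Z=1$. If $\eta_2=\dots=\eta_k$, then $\eta_{T_i-i+1}$ depends only on $\varepsilon_i$. If $\eta_1=\dots=\eta_{k-1}$, it is constant for $i\ge2$. In both cases \eqref{eq:harris} is an equality, so $Z=\bar Z$ for all $\lambda$. Taking $\lambda$ constant shows that $\bar Z=1$, and therefore $W=Q$. \qed

\subsection*{A2: Proof of the Order Reversal}
At stage $m$, let $u_j$ be the total $\bar\eta$-weight of the positions of $S_m$ occupied by class $j$. Thus $u_1+u_2+u_3=1$. The stage factor of \eqref{eq:W} is $V/D$, where
\[
V=u_1+yu_2+zu_3,\qquad D=n_1+yn_2+zn_3 .
\]
Define
\[
\delta_m=\E[-\log(\Lambda V/D)\mid S_m],\qquad \Delta=\sum_{m=1}^k\E\,\delta_m .
\]
The sum $\Phi+\Delta$ does not depend on $(y,z,\eta)$, so maximizing $\Phi$ means minimizing $\Delta$. Lemma~\ref{lem:pos}(a) gives $\E[\Lambda V/D\mid S_m]\le1$. Using $-\log s\ge1-s$ and Lemma~\ref{lem:pos}, we obtain $\delta_m\ge0$ always, and
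\begin{equation}\label{eq:delta}
\delta_m\ge c\max\Big\{\frac{\bar t_m}m,\ \frac{yn_2}{n_1+yn_2},\ \frac{zn_3}{n_1+zn_3}\Big\}\quad\text{for typical }S_m .
\end{equation}

\paragraph{Step 1: A Triple with $\Delta\le CM\sqrt\ell$}
Let $L=\lfloor M/\sqrt\ell\rfloor$. Take $\eta$ uniform on $[L]$ and $y=z=1/(L+1)$. Then $V=(1+Lu_1)/(L+1)$ and $D\le n_1+m/(L+1)$, so
\begin{equation}\label{eq:crude}
\delta_m\le\log\frac{(L+1)n_1+m}{bm}.
\end{equation}
For $m<M$ we have $\E n_1(m)\le\E n_1(\lceil M\rceil)\le C$. By Jensen's inequality, these stages contribute at most $\sum_{m<M}\log(CM/m)\le CM$.

Now let $m\ge M$ and $n_1\ge1$. Generate the order of $S_m$ by independent draws proportional to the true scores, deleting repeats. The number $Lu_1$ of class-1 objects in the first $L$ positions is at least the number $R$ of distinct class-1 objects in the first $L$ draws. Given $S_m$,
\[
\E R=n_1\big(1-(1-1/\Lambda)^L\big)\ge\frac{n_1L}{\Lambda}\Big(1-\frac L{2\Lambda}\Big).
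\]
Lemma~\ref{lem:corr}(c) gives $\E(1+R)^{-1}=\int_0^1\E s^R\,ds\le1/\E R$. By Jensen's inequality,
\[
\delta_m\le\log\frac{(L+1)n_1+m}{\Lambda\,\E R}\le\frac{Cm}{L(1+n_1)}+\frac{CL}m .
\]
By \eqref{eq:crude}, the final bound also holds when $n_1=0$. Since $1/b>2$, Lemma~\ref{lem:counts} gives
\begin{equation}\label{eq:sum}
\sum_{m\ge M}\E\frac m{1+n_1}\le C\sum_{m\ge M}m(M/m)^{1/b}\le CM^2 .
\end{equation}
Hence $\Delta\le C(M+M^2/L+L\ell)\le CM\sqrt\ell$.

From now on, $(y,z,\eta)$ is any triple with $\Phi\ge\sup\Phi-k^{1-a}$. Since $k^{1-a}<M$, it also satisfies $\Delta\le CM\sqrt\ell$.

\paragraph{Step 2: Small Scores and a Wide Uncertainty Vector}
We first sum \eqref{eq:delta} over three ranges of $m$.

The range $m\ge M\ell$ has $\sum1/m\ge c\ell$. It gives $\bar t_m\le CM/\sqrt\ell$ for $m\le2M$.

The range $m\ge k/2$ gives $\min\{y,1\}\le CM\sqrt\ell/k$ and $\bar t_{\lceil k/2\rceil}\le CM\sqrt\ell$. Also $\bar t_k\le4\bar t_{\lceil k/2\rceil}+1$, because $\eta_{2s-1},\eta_{2s}\le\eta_s$.

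In the range $M\ell\le m\le2M\ell$, typical sets have $n_1\le C\ell^{1/b}$ and $n_3\ge cM\ell$. So $z>\ell^{1/b}/M$ would force $\Delta\ge cM\ell$, which is impossible. In summary,
\begin{equation}\label{eq:apriori}
y\le Ck^{-b}\sqrt\ell,\quad z\le\frac{\ell^{1/b}}M,\quad \bar t_k\le CM\sqrt\ell,\quad \bar t_m\le\frac{CM}{\sqrt\ell}\ \ (m\le2M).
\end{equation}

Next let $J=\lfloor M\ell^{-1/b}\rfloor$, and let $h_m=H_J/H_m$ be the weight of the first $J$ positions. Condition on a typical $S_m$ with $M\ell\le m\le2M\ell$. Let $A$ be the event that these positions contain no object of class 1, and put $Y=\Lambda V/D$. Lemma~\ref{lem:pos} gives $\Pr(A^c)\le Jn_1/\Lambda\le C/\ell$ and
\[
\E[Y\mathbf 1_A]\le\frac{(1-h_m)n_1+(1-c)(yn_2+zn_3)}D\le1-ch_m .
\]
Since $\E Y\le1$, the Cauchy-Schwarz inequality gives $\E\sqrt Y\le\sqrt{1-ch_m}+C/\sqrt\ell$. From $-\log Y\ge2(1-\sqrt Y)$ we get $\delta_m\ge ch_m-C/\sqrt\ell$. We sum over this range and use that $h_m$ is non-increasing, which yields
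\begin{equation}\label{eq:head}
h_m\le C/\sqrt\ell\qquad(m\ge2M\ell).
\end{equation}
In particular, $\eta_1\le h_k\le C/\sqrt\ell$.

\paragraph{Step 3: Lower Bound on the Score of Class 3}
We show that $z\ge\epsilon/M$ for a small constant $\epsilon>0$. Suppose not, and add $1/M$ to all three fitted scores. After rescaling, this is another admissible triple. The logarithm of the stage factor changes by
\[
g_m=\log\Big(1+\frac1{MV}\Big)-\log\Big(1+\frac m{MD}\Big).
\]

We first bound the negative part $g_m^-$. The new factor $(V+1/M)/(D+m/M)$ is at least $\min\{V/D,1/m\}$. So $g_m^-\le mV/D$, and $\E[g_m^-\mid S_m]\le m/\Lambda\le1/b$. When $n_1\ge1$, also $g_m^-\le m/(Mn_1)$. Together with \eqref{eq:sum}, these bounds give $\sum_m\E g_m^-\le C_1M$, where $C_1$ does not depend on $\epsilon$.

Now let $M\le m\le2M$ and $I=\lceil M\ell^{-1/4}\rceil$. We apply Lemma~\ref{lem:counts}, Lemma~\ref{lem:pos}(a) and \eqref{eq:apriori} to the three terms of $MV$.
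\begin{itemize}
\item Class 1 meets the first $I$ positions with probability at most $I\,\E n_1/(bm)=o(1)$. The later positions have weight at most $\bar t_m/I=o(1)$, so their contribution to $Mu_1$ has mean $o(1)$.
\item We have $\E[Myu_2]\le My\,\E n_2/(bm)\le Ck^{1-a-b}\sqrt\ell=o(1)$, because $a+b>1$.
\item We have $Mzu_3\le\epsilon$.
\end{itemize}
Thus $MV\le2\epsilon$ with probability $1-o(1)$, uniformly in this range. With probability at least $c$ we have $n_1\ge1$, and then $m/(MD)\le2$. Hence $g_m\ge\log(1/(6\epsilon))$ with probability at least $c_2$, where $c_2>0$ does not depend on $\epsilon$.

So $\Phi$ increases by at least $c_2(M-1)\log(1/(6\epsilon))-C_1M$. For a small fixed $\epsilon$ this exceeds $M>k^{1-a}$, a contradiction.

\paragraph{Step 4: Upper Bound on the Score of Class 2}
Fix $\zeta=(a+b-1-\gamma)/2$, and put $y_0=k^{-a+\zeta}$. By Step 3, $y_0\le z$. Suppose that $y>2y_0$. We claim that, with $z$ and $\eta$ fixed,
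\begin{equation}\label{eq:deriv}
\frac{\partial\Phi}{\partial y}(y',z,\eta)=\sum_m\E\Big[\frac{u_2}V-\frac{n_2}D\Big]\le-ck\qquad\text{for all }y'\in[y_0,y].
\end{equation}
Here $V$ and $D$ are evaluated at $y'$. In particular, $V\ge y_0\ge1/k$.

Let $\kappa=b\zeta/2$. Since $n_2(m)$ is non-decreasing, the stages $m\le Mk^\kappa$ contribute at most
\[
\frac1{y_0}\sum_{m\le Mk^\kappa}\frac{\E n_2(m)}{bm}\le\frac{C\ell\,k^{1-a+\zeta/2}}{y_0}=o(k).
\]
For $m>Mk^\kappa$, atypical sets contribute $O(k^{-9})$ per stage. So condition on a typical $S_m$. By \eqref{eq:apriori},
\[
\frac{y'n_2+zn_3}{n_1}\le Ck^{1-a-b}\sqrt\ell+C\ell^{1/b}(m/M)^{1-1/b}=o(1),
\]
and therefore $D=(1+o(1))n_1$.

We next show that $u_1$ is nearly $n_1/\Lambda$ or larger. Fix a small $\xi>0$ and let $J'=\lfloor M\ell\rfloor$, so that $J'=o(m)$. By \eqref{eq:apriori} and \eqref{eq:head}, the positions in $(J,J']$ have total weight at least $1-h_m-\bar t_k/J'=1-o(1)$. By monotonicity, each has weight at most $1/J$.

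Generate the choices with independent uniform variables $U_t$, so that choice $t$ is in class 1 exactly when $U_t$ is below the conditional probability of that event. For $t\le J'$, this probability is at most $2n_1/\Lambda$. The number of class-1 choices up to time $J'$ is thus dominated by a binomial variable of mean $o(n_1)$. It exceeds $\xi n_1$ with probability at most $e^{-\xi n_1}$. Otherwise the conditional probability stays at least $(1-\xi)n_1/\Lambda$, and
\[
u_1\ge\sum_{J<t\le J'}\bar\eta_t\,\mathbf 1\{U_t\le(1-\xi)n_1/\Lambda\}.
\]
The summands are independent and lie in $[0,1/J]$. The mean of their sum is at least $(1-2\xi)n_1/\Lambda$. By Chernoff's bound, the sum falls below $(1-3\xi)n_1/\Lambda$ with probability at most $\exp(-c\xi^2Jn_1/\Lambda)$. Both $n_1$ and $Jn_1/\Lambda$ are at least $ck^\kappa\ell^{-1/b}$. Hence $V\ge u_1\ge(1-3\xi)n_1/\Lambda$ with conditional probability $1-O(k^{-10})$.

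Lemma~\ref{lem:pos}(b) gives $\E[u_2\mid S_m]\le(1-c_3)n_2/\Lambda$, where $c_3>0$ does not depend on $\xi$. Taking $\xi=c_3/10$, we obtain
\[
\E\Big[\frac{u_2}V-\frac{n_2}D\,\Big|\,S_m\Big]\le\Big(\frac{1-c_3}{1-3\xi}-1+o(1)\Big)\frac{n_2}{n_1}+O(k^{-9})\le-c ,
\]
because $n_2/n_1\ge c\nu_2/\nu_1\ge c$. There are at least $k/2$ such stages, which proves \eqref{eq:deriv}.

Lowering $y$ to $y_0$ now increases $\Phi$ by at least $cky_0=ck^{1-a+\zeta}>k^{1-a}$, a contradiction. Therefore $y\le2y_0$, and Step 3 gives $z/y\ge(\epsilon/2)k^{a+b-1-\zeta}\ge k^\gamma$. With Step 2, this proves \eqref{eq:rev}.

\paragraph{Step 5: Finite Samples}
Fix $k$, and let $\hat\Phi$ be the sample mean of $\log W$. For any $0<s<1$, almost surely the frequencies of all $k!$ rankings are eventually within factors $1\pm s$ of their probabilities. Since $\log W\le0$, we then have $(1+s)\Phi\le\hat\Phi\le(1-s)\Phi$ at every triple. So $\hat\Phi\ge\sup\hat\Phi-1$ implies
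\[
\Phi\ge\frac{(1+s)\sup\Phi-1}{1-s}\ge\sup\Phi-2
\]
for small $s$. Since $k^{1-a}\ge2$ for large $k$, the population result applies. \qed

\subsection*{A3: Proof of Consistency}
Let $\hat P$ be the empirical law, and write $\hat Q$ and $Q^*$ for the fitted and true laws. By assumption, $\mathrm{KL}(\hat P\|\hat Q)\le\mathrm{KL}(\hat P\|Q^*)+o(1)$, which tends to zero almost surely. By Pinsker's inequality, $\hat Q\to Q^*$.

\paragraph{Order}
Let $\rho$ end with $x,x'$, and let $\rho'$ exchange these two objects. For $s\le k-1$, the numbers $F_{s-1}$ and $\Lambda_s$ are the same for both rankings. Expanding $F_{k-1}$ and $F_k$ in \eqref{eq:DP} gives
\[
Q(\rho)-Q(\rho')=\frac{\lambda_x-\lambda_{x'}}{\Gamma_k}\sum_{s=1}^{k-1}\frac{F_{s-1}\,w_{k-s}\,(\eta_1-\eta_{k-s+1})}{\Lambda_s}.
\]
The sum is always non-negative. It is positive for non-uniform $\eta$, as seen from the first index $j=k-s+1$ with $\eta_j<\eta_1$. If $\lambda^*_x>\lambda^*_{x'}$, the difference is positive for $Q^*$, hence eventually for $\hat Q$. This forces $\hat\lambda_x>\hat\lambda_{x'}$ and proves (1).

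\paragraph{Scores}
Let $\mu$ be the law of the record pattern $\varepsilon\in\{0,1\}^{k-1}$ of the noise $\sigma$. It depends only on $\eta$, and does so continuously. Exactly $\prod_{i:\varepsilon_i=0}(k-i)$ permutations have pattern $\varepsilon$. By Lemma~\ref{lem:records},
\begin{equation}\label{eq:mix}
Q(\rho)=\sum_\varepsilon\mu(\varepsilon)\prod_{i=1}^{k-1}r_i^{\varepsilon_i}\Big(\frac{1-r_i}{k-i}\Big)^{1-\varepsilon_i}.
\end{equation}
Each factor is a distribution for $\rho(i)$ given the earlier positions, so later positions can be summed out.

Put $\varphi_n=\eta_1\Gamma_{n-1}/\Gamma_n$. Then $\mu(\varepsilon_1=1)=\varphi_k$ and $\mu(\varepsilon_1=\varepsilon_2=1)=\varphi_k\varphi_{k-1}$. From \eqref{eq:mix},
\begin{align}
Q(\rho(1)=x)&=\frac1k+\psi\Big(p_x-\frac1k\Big),\label{eq:first}\\
Q(\rho(1)=x,\ \rho(2)=x')&=G(p_x)+p_{x'}\Big(\beta+\frac\chi{1-p_x}\Big),\label{eq:second}
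\end{align}
where $G$ is affine, $G$ and $\beta$ depend only on $\mu$, and
\[
\psi=\frac{k\varphi_k-1}{k-1},\qquad \chi=\varphi_k\,\frac{(k-1)\varphi_{k-1}-1}{k-2}.
\]
Substituting $w_{j+1}\le\eta_1w_j$ into \eqref{eq:Gamma} gives $\Gamma_n\le n\eta_1\Gamma_{n-1}$, with strict inequality when $\eta_n<\eta_1$. Hence $\psi,\chi\ge0$ always, and $\psi^*,\chi^*>0$ under the hypothesis of (2).

Let $(p',\eta')$ be a limit point of $(\hat p,\hat\eta)$, with $p'$ in the closed simplex. By \eqref{eq:first}, $p'-1/k=s(p^*-1/k)$ for some $s>0$. So $p'$ takes at least three values, all its entries are below $1$, and we may pass to the limit in \eqref{eq:second}.

For each $x$, the other objects carry at least two different scores. Subtracting the corresponding instances of \eqref{eq:second} gives
\[
\beta^*+\frac{\chi^*}{1-t}=s\beta'+\frac{\chi'}{t_0-t}\quad\text{at }t=p^*_x,\qquad\text{where }t_0=\frac1k+\frac{1-1/k}s .
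\]
After multiplication by $(1-t)(t_0-t)$, the two sides are polynomials of degree at most two. They agree at three points, so they are identical. Setting $t=1$ gives $\chi^*(t_0-1)=0$. Thus $s=1$ and $p'=p^*$, proving (2).

\paragraph{Uncertainty Vector}
Suppose that the true scores are distinct. Then a multi-affine polynomial that vanishes at $(r_1,\dots,r_{k-1})$ for every ranking is zero. Indeed, fix $\rho(1)$. By induction on $k$, the resulting polynomial in $r_2,\dots,r_{k-1}$ is zero, and $r_1$ takes at least two values as $\rho(1)$ varies.

The products in \eqref{eq:mix} form a basis of the multi-affine polynomials. So $Q_{p^*,\eta'}=Q_{p^*,\eta^*}$ implies $\mu'=\mu^*$. Compare the pattern having a first block of length $j$ followed by singletons with the pattern having only singletons. The ratio of their probabilities is $\frac{(k-1)!}{(k-j)!}w_j/\eta_1^j$. These ratios determine a non-increasing probability vector. Hence $\eta'=\eta^*$, proving (3). \qed

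\begin{thebibliography}{99}
\bibitem{luce} Luce, R.D.: Individual Choice Behavior. Wiley. (1959)
\bibitem{plackett} Plackett, R.L.: The analysis of permutations. Applied Statistics. (1975)
\bibitem{hajek} Hajek, B. and Oh, S. and Xu, J.: Minimax-optimal inference from partial rankings. In: NeurIPS. (2014)
\bibitem{pan} Pan, Y. and Han, B. and Tsang, I.: Stagewise learning for noisy $k$-ary preferences. Machine Learning. (2018)
\bibitem{han} Han, B.: DATELINE: Deep Plackett-Luce model with uncertainty measurements. arXiv:1812.05877. (2018)
\bibitem{ragain} Ragain, S. and Ugander, J.: Choosing to rank. arXiv:1809.05139. (2018)
\bibitem{soufiani} Azari Soufiani, H. and Parkes, D. and Xia, L.: Computing parametric ranking models via rank-breaking. In: ICML. (2014)
\bibitem{stanley} Stanley, R.: Enumerative Combinatorics, Volume 1, 2nd edition, Section 1.3. Cambridge University Press. (2012)
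\bibitem{gnedin} Gnedin, A. and Gorin, V.: Record-dependent measures on the symmetric groups. Random Structures and Algorithms. (2015)
\bibitem{betz} Betz, V. and Ueltschi, D. and Velenik, Y.: Random permutations with cycle weights. Annals of Applied Probability. (2011)
\bibitem{gneiting} Gneiting, T. and Raftery, A.: Strictly proper scoring rules, prediction, and estimation. Journal of the American Statistical Association. (2007)
\bibitem{nevzorov} Nevzorov, V.: Records: Mathematical Theory. American Mathematical Society. (2001)
\bibitem{harris} Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society. (1960)
\bibitem{jll} Johnson, J.R. and Leader, I. and Long, E.: Correlation for permutations. Journal of Combinatorial Theory, Series A; arXiv:1909.03770. (2020)
\bibitem{dubhashi} Dubhashi, D. and Ranjan, D.: Balls and bins: A study in negative dependence. Random Structures and Algorithms. (1998)
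\end{thebibliography}
\end{document}
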